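# Adiabatic Markov Decision Process without Ergodicity: Exact Convergence Criterion and Rates for Value Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an adiabatic Markov Decision Process (MDP), the transition matrices drift toward a limit according to a schedule $\Phi$ while Value Iteration is running. Duong, Nguyen-Huu and Nguyen bounded the error of the normalized iterates $v_n/n$ for unichain models whose Bellman operators contract the span. We remove both assumptions. For every finite MDP and every non-increasing schedule, we bound the error from above and below by discounted values of the frozen models, with a constant that depends only on the numbers of states and actions. We deduce that $v_n/n$ converges if and only if the discounted value of the $n$th model at horizon $n$ converges. For regular schedules, the two errors agree up to explicit universal factors whenever their decay exponent is below one. With $N$ states, the limit can change only at the schedules $n^{-1/k}$, $1\le k<N$, and we find the optimal error exponent between these thresholds. Queuing examples show that the results are sharp.

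## 1 Introduction

### 1.1 Markov Decision Process

An MDP describes a controller who observes a state, chooses an action, collects a reward and moves to a random new state. Value Iteration solves such a model by applying its Bellman operator repeatedly. If the model is finite and does not change, the normalized iterates $v_n/n$ converge to the optimal average reward $g^*$, whatever the chain structure [2]. In a multichain model, $g^*$ depends on the initial state.

### 1.2 Non-stationary Environment

In the adiabatic model of Duong, Nguyen-Huu and Nguyen [1], a decision rule $d$ has at step $n$ the transition matrix

$$P_n^d=\Phi(n)P_0^d+(1-\Phi(n))P_f^d,\qquad \Phi(n)\in[0,1],\quad \Phi(n)\to0. \tag{1}$$

Step $n$ of Value Iteration uses these matrices. Theorem 1 of [1] bounds $\|v_n/n-g^*\|_\infty$, where $g^*$ belongs to the final model. It assumes that the MDP is unichain and that a one-step ergodicity coefficient $\gamma$ is below one. Thus any two transition rows must overlap, even for different actions. For non-increasing $\Phi$, the bound is $O\big((1+\sum_{i<n}\Phi(i))/n\big)$.

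Without these assumptions the conclusion can fail. Suppose state 1 is absorbing with reward 1, while state 0 has reward 0 and moves to state 1 with probability $\Phi(n)=1/(n+1)$. Then $g^*(0)=0$, but $v_0=0$ gives $v_n(0)=(n-1)/2$ for $n\ge1$. A general theorem must therefore determine whether there is a limit, what it is, and how fast it is approached.

### 1.3 Related Work

Federgruen and Schweitzer [3] study undiscounted Value Iteration with geometrically converging parameters. Hernández-Lerma [4] treats general state spaces under ergodicity conditions. For a fixed multichain MDP, Lee and Ryu [5] establish the optimal $1/n$ rate of the normalized iterates, and Zurek and Chen [6] give faster methods for finding good policies.

For a fixed operator, finite-horizon values converge uniformly if and only if discounted values do. This is due to Lehrer and Sorin [7] for dynamic programming and to Ziliotto [8] for a class of nonexpansive operators. Our Theorem 2 is a counterpart for operators that change at every step. We borrow the freezing of the horizon on short blocks from [8], and a telescoping estimate from Neyman [9]; see also Vigeral [10], where the discount varies. The use of semialgebraic and o-minimal geometry to control discounted values comes from [11, 12].

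The hierarchy of time scales in a perturbed Markov chain is classical [13–15], and Proposition 4 is a form of it. For uncontrolled chains with vanishing perturbations, Benaïm, Bravo and Faure [16] obtain rates for the occupation measure when the schedule is slow enough. We know of no earlier necessary and sufficient condition for convergence of Value Iteration under (1).

### 1.4 Our Contribution

We allow any finite MDP, including multichain and periodic ones.

1. Theorem 1 gives upper and lower error bounds for every non-increasing schedule. No mixing time or ergodicity coefficient enters the constant.
2. Theorem 2 is a necessary and sufficient condition for convergence, for each model and each such schedule.
3. Theorem 3 gives the leading term of the error for regular schedules, such as powers and logarithms.
4. Theorem 4 identifies the limits and the optimal worst-case exponents. In particular, the limit is $g^*$ in every model exactly when $n\Phi(n)\to0$.

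In the unichain setting of [1], Proposition 5 also gives the error up to $O(1/n)$, without monotonicity of $\Phi$.

Section 2 collects the tools, Section 3 proves the main results, and Section 4 gives examples. Section 5 concludes. Auxiliary proofs are in the Appendix.

## 2 Mathematical Preliminaries

### 2.1 Markov Decision Process

#### 2.1.1 Definitions

The state space $S$ has $N$ elements, the action sets are finite, and $|r(s,a)|\le M$ with $M>0$. We write $\|\cdot\|$ for the maximum norm and $e$ for the vector of ones. For a deterministic decision rule $d$, let $L^dx=r^d+P^dx$. The Bellman operator is the coordinatewise maximum $Lx=\max_dL^dx$.

The operator $L$ is convex and order preserving, and it commutes with adding multiples of $e$. Moreover,

$$\|Lx-Ly\|\le\|x-y\|,\qquad \|L(cx)-cLx\|\le M|c-1|\quad(c\ge0). \tag{2}$$

#### 2.1.2 Discounted Value

**Definition 1 (Discounted value).** *For a horizon $t\ge0$, $V(t)$ is the unique solution of*

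$$L(tV)=(t+1)V. \tag{3}$$

This is the normalized optimal value with discount factor $t/(t+1)$, and $\|V(t)\|\le M$. The value of a rule $d$ is $V^d(t)=(I+t(I-P^d))^{-1}r^d$, and the inverse is a stochastic matrix. We have $V(t)=\max_dV^d(t)$, some rule is optimal in all coordinates at once, and $V(t)\to g^*$ as $t\to\infty$ [2].

**Proposition 1 (Change of horizon).** *For every vector $x$,*

$$\|V(t)-x\|\le\|L(tx)-(t+1)x\|. \tag{4}$$

*If $x=V(\tau)$ with $\tau>0$, the right side is at most $2M|1-t/\tau|$.*

**Proposition 2 (Persistence of an optimal rule).** *Let $m>0$, and suppose $\|V(t)-g\|\le\Omega$ for $t=m,\,3m/2,\,2m$. If $d$ is optimal at horizon $3m/2$, then $\|V^d(t)-g\|\le9\Omega$ for $t=m$ and $t=2m$.*

Both are proved in Appendix A.

### 2.2 Definable Functions

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [17]. It contains the semialgebraic functions, $\exp$, $\log$, and functions analytic near a compact interval, restricted to that interval. It is closed under first-order definitions. We use three standard consequences of the monotonicity and cell decomposition theorems [18].

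- **(O1)** A definable real function is, for large arguments, $C^1$ and either constant or strictly monotone. Hence it has a limit in $[-\infty,\infty]$. Its derivative is definable.
- **(O2)** For a definable family of functions $f_p:[0,1]\to\mathbb R$, there is $K$ such that each $f_p$ is monotone on every part of some partition of $[0,1]$ into at most $K$ intervals or points.
- **(O3)** If $Z\subset[1,\infty)\times[0,1]$ is definable, there are continuous definable functions $0=\xi_0<\dots<\xi_J=1$ on a half-line $(t_0,\infty)$ with the following property. Each graph, and each open band between consecutive graphs, is contained in $Z$ or disjoint from it.

## 3 Adiabatic Markov Decision Process

### 3.1 Preliminaries on Adiabatic-Time Evolution

For $\theta\in[0,1]$, the *frozen model* has matrices $P^d(\theta)=\theta P_0^d+(1-\theta)P_f^d$. Its operators and values are denoted by $L_\theta$, $L^d_\theta$, $V(t,\theta)$ and $V^d(t,\theta)$. By (4), $V$ is continuous. By (3), it is semialgebraic jointly in $t$, $\theta$ and the data $P_0,P_f,r$.

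Let $\Lambda$ be the set of the $2N$ linear forms $x\mapsto\pm x(s)$.

**Definition 2 (Tame sequence).** *A sequence of vectors $(x_i)$ is $K$-tame if its indices split into at most $K$ intervals, on each of which $(\ell-\ell')(x_i)$ is monotone for all $\ell,\ell'\in\Lambda$.*

By (O2), if $f$ belongs to a fixed definable family of maps $[0,1]\to\mathbb R^S$ and $(\theta_i)$ is monotone, then $(f(\theta_i))$ is $K$-tame, with $K$ depending only on the family.

**Proposition 3 (Bounds for tame sequences).** *Let $(x_i)_{a\le i<b}$ be $K$-tame and let $g$ be any vector. Then*

$$\sum_{a<i<b}\|x_i-x_{i-1}\|\le4NK\max_i\|x_i-g\|. \tag{5}$$

*If $\|w_i-g\|\le\delta$ for $a\le i\le b$, then*

$$\sum_{a\le i<b}\big(\|x_i-w_i\|-\|x_i-w_{i+1}\|\big)\le10N^2K\delta. \tag{6}$$

Inequality (6) drives our lower bound. Its right side involves neither the size of $(x_i)$ nor the variation of $(w_i)$.

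Put $\zeta_k(t,\theta)=t\theta^{k+1}$ for $0\le k<N-1$, and $\zeta_{N-1}=0$.

**Proposition 4 (Time scales).** *There are vectors $g_0=g^*,g_1,\dots,g_{N-1}$ of norm at most $M$, continuous maps $F_1,\dots,F_{N-1}:[0,\infty]\to\mathbb R^S$, and a constant $B$ depending on the model, such that $F_k(0)=g_{k-1}$, $F_k(\infty)=g_k$, and for $t\ge1$, $0<\theta\le1$,*

$$\|V(t,\theta)-g_k\|\le B\Big(\theta+\frac1{t\theta^k}+\zeta_k(t,\theta)\Big), \tag{7}$$

$$\|V(t,\theta)-F_k(t\theta^k)\|\le B\Big(\theta+\frac1{t\theta^{k-1}}+\zeta_k(t,\theta)\Big). \tag{8}$$

By continuity, (7) with $k=0$ also holds at $\theta=0$. Propositions 3 and 4 are proved in Appendix B.

### 3.2 Problem Formulation

Write $\theta_n=\Phi(n)$. Adiabatic Value Iteration starts from any $v_0$ and sets

$$v_{n+1}=L_{\theta_n}v_n.$$

Since the limit need not be $g^*$, we measure errors against an arbitrary vector $g$:

$$E_n=\Big\|\frac{v_n}{n}-g\Big\|,\qquad G_n=\|V(n,\theta_n)-g\|.$$

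The error $E_n$ depends on the whole history of the schedule, whereas $G_n$ depends on one stationary discounted problem. For integers $m\ge1$, define

$$\delta_m=\max_{m\le i\le2m}E_i,\qquad \Gamma_m=\max_{m\le i<2m}G_i,\qquad \Omega_m=\max_{\substack{m\le i<2m\\ t\in\{m,\,3m/2,\,2m\}}}\|V(t,\theta_i)-g\|.$$

The difficulty is that a monotone schedule may alternate between pauses and drops. The sequence $V(n,\theta_n)$ can then have infinite variation even when it converges, so the argument of [9] does not apply directly.

### 3.3 Main Results

**Theorem 1 (Main Result 1).** *There is a constant $C$, depending only on the numbers of states and actions, such that the following holds. For every finite adiabatic MDP, every non-increasing $\Phi$, every $g$ with $\|g\|\le M$, and all $n,m\ge1$,*

$$E_n\le\frac{\|v_0\|+2M}{n}+\frac Cn\sum_{j\ge0:\ 2^j<n}2^j\min\Big\{\Omega_{2^j},\sqrt{M\Gamma_{2^j}}\Big\}, \tag{9}$$

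$$\frac1m\sum_{m\le i<2m}G_i\le C\big(\delta_m+\sqrt{M\delta_m}\big). \tag{10}$$

Proof. Each comparison sequence chosen below has the form $f(\theta_i)$, where $f$ lies in a semialgebraic family parametrized by the data, by $g$, and by the ends of an interval. These sequences are therefore $K$-tame, with $K$ depending only on the numbers of states and actions. The letter $C$ denotes constants with the same dependence.

*Step 1: two comparison inequalities.* Let $m\le a<b\le2m$, let $(x_i)_{a\le i<b}$ be $K$-tame, and set $\rho_i=\|L_{\theta_i}(ix_i)-(i+1)x_i\|$. By (2),

$$\|v_{i+1}-(i+1)x_i\|\le\|v_i-ix_i\|+\rho_i. \tag{11}$$

Summing gives

$$\|v_b-bx_{b-1}\|\le\|v_a-ax_a\|+\sum_i\rho_i+b\sum_{a<i<b}\|x_i-x_{i-1}\|.$$

By (5), it follows that

$$bE_b\le aE_a+\sum_i\rho_i+(4NK+2)\,b\max_i\|x_i-g\|. \tag{12}$$

Next put $w_i=v_i/i$ and divide (11) by $i$:

$$\frac1i\|w_{i+1}-x_i\|\le\|w_i-x_i\|-\|w_{i+1}-x_i\|+\frac{\rho_i}{i}.$$

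Summing and using (6) gives

$$\frac1{2m}\sum_i\|w_{i+1}-x_i\|\le10N^2K\delta_m+\frac1m\sum_i\rho_i. \tag{13}$$

*Step 2: the lower bound.* For an integer $q\ge1$, divide $[m,2m)$ into $q$ equal half-open intervals. Their integer points form at most $q$ nonempty blocks. On a block $\{a,\dots,b-1\}$, take $x_i=V(a,\theta_i)$. Proposition 1 gives

$$\rho_i\le 2M/q,\qquad G_i\le\|w_{i+1}-x_i\|+\delta_m+2M/q.$$

Adding (13) over the blocks, we obtain

$$\frac1m\sum_{m\le i<2m}G_i\le C\,(q\delta_m+M/q).$$

The choice $q=\lceil\sqrt{M/\delta_m}\,\rceil$ proves (10). If $\delta_m=0$, let $q\to\infty$ instead.

*Step 3: the upper bound with $\Gamma_m$.* Fix $m<n\le2m$ and restrict the same blocks to $i<n$. On a block $\{a,\dots,b-1\}$, let $\mu(\theta)$ be the smallest minimizer of $t\mapsto\|V(t,\theta)-g\|$ on $[a,b-1]$. Take

$$x_i=V(\mu(\theta_i),\theta_i).$$

This sequence depends on $i$ only through $\theta_i$, so it is tame. Minimality gives $\|x_i-g\|\le G_i\le\Gamma_m$, and Proposition 1 gives $\rho_i\le2M/q$. Adding (12) over the blocks yields

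$$nE_n\le mE_m+Cm\,(M/q+q\Gamma_m).$$

Choose $q$ as in Step 2, with $\Gamma_m$ in place of $\delta_m$. Since $\Gamma_m\le2M$,

$$nE_n\le mE_m+Cm\sqrt{M\Gamma_m}. \tag{14}$$

*Step 4: the upper bound with $\Omega_m$.* For $m\le i<n$, put $\sigma_i=(i-m)/m$. Given vectors $x_i,y_i$, define

$$z_i=(1-\sigma_i)\,mx_i+\sigma_i\,2my_i,$$

$$h_i=z_i-ig=(1-\sigma_i)\,m(x_i-g)+\sigma_i\,2m(y_i-g).$$

Suppose $(x_i)$ and $(y_i)$ are $K$-tame and lie within $9\Omega_m$ of $g$. Since $\sigma_i-\sigma_{i-1}=1/m$, inequality (5) gives

$$\max_i\|h_i\|+\sum_{m<i<n}\|h_i-h_{i-1}\|\le Cm\Omega_m. \tag{15}$$

First take $x_i=V(m,\theta_i)$ and $y_i=V(2m,\theta_i)$. Convexity and (3) give

$$L_{\theta_i}z_i\le z_i+(1-\sigma_i)x_i+\sigma_iy_i\le z_i+g+\Omega_me.$$

Because $L_{\theta_i}$ preserves order and commutes with adding constants,

$$\max_s\big(v_{i+1}-(i+1)g-h_i\big)(s)\le\max_s\big(v_i-ig-h_i\big)(s)+\Omega_m.$$

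Summing and using (15) gives $\max_s(v_n-ng)(s)\le mE_m+Cm\Omega_m$.

For the other side, order the decision rules, and let $d_i$ be the first one that is optimal at $(3m/2,\theta_i)$. Take $x_i=V^{d_i}(m,\theta_i)$ and $y_i=V^{d_i}(2m,\theta_i)$. These are semialgebraic functions of $\theta_i$, and Proposition 2 places them within $9\Omega_m$ of $g$. Since $L_{\theta_i}^{d_i}$ is affine,

$$L_{\theta_i}z_i\ge L_{\theta_i}^{d_i}z_i=z_i+(1-\sigma_i)x_i+\sigma_iy_i\ge z_i+g-9\Omega_me.$$

The same summation with minima gives $\min_s(v_n-ng)(s)\ge-mE_m-Cm\Omega_m$. Hence

$$nE_n\le mE_m+Cm\Omega_m. \tag{16}$$

Finally, $E_1\le\|v_0\|+2M$. Applying the better of (14) and (16) for $m=1,2,4,\dots$ proves (9). ∎

**Comments on Theorem 1.** The right side of (9) involves only stationary discounted problems, and Proposition 4 turns it into explicit rates. Inequality (10) shows that the iteration cannot stay close to $g$ unless those problems do so on average. Its square root cannot be improved (Section 4.1). We have not tried to optimize or compute $C$.

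**Theorem 2 (Main Result 2).** *For every finite adiabatic MDP, every non-increasing $\Phi$, and every vector $g$,*

$$\frac{v_n}{n}\to g\quad\Longleftrightarrow\quad V(n,\Phi(n))\to g.$$

Proof. Either limit forces $\|g\|\le M$, since $\|v_n\|\le\|v_0\|+nM$. If $G_n\to0$, then $\Gamma_m\to0$, and (9) gives $E_n\to0$.

Conversely, let $E_n\to0$. By (10),

$$\frac1m\sum_{m\le i<2m}G_i\to0. \tag{17}$$

Suppose that $G_n\ge\eta>0$ infinitely often. The set

$$Z=\{(t,\theta)\in[1,\infty)\times[0,1]:\ \|V(t,\theta)-g\|\ge\eta\}$$

is closed and definable. The point $(n,\theta_n)$ lies in $Z$ infinitely often. By (17), it also lies outside $Z$ infinitely often.

Apply (O3). Since $Z$ is closed, a band adjacent to a graph disjoint from $Z$ is itself disjoint from $Z$. Thus the graphs contained in $Z$ cut the strip into regions on each of which membership in $Z$ is constant. Consequently there is a function $\xi$, with graph in $Z$, for which $\operatorname{sign}(\theta_n-\xi(n))\in\{-1,0,1\}$ is not eventually constant.

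This sign increases from $n$ to $n+1$ for infinitely many $n$. For each such $n$,

$$\xi(n+1)\le\theta_{n+1}\le\theta_n\le\xi(n),\qquad \xi(n+1)<\xi(n).$$

By (O1), we may assume that $\xi$ is strictly decreasing. The display shows that $\tau_i=\xi^{-1}(\theta_i)$ is defined for all large $i$. The sequence $(\tau_i)$ is non-decreasing, and

$$n\le\tau_n\le n+1\quad\text{for infinitely many }n. \tag{18}$$

Let $\varepsilon=\eta/(4M)\le1/2$. Since $(\tau_i,\theta_i)\in Z$, Proposition 1 gives $G_i\ge\eta/2$ whenever $|\tau_i-i|\le\varepsilon i$.

Now take any large $m$ with $\tau_m\ge m$. By (17), some integer $i\in(m,(1+\varepsilon/2)m]$ has $G_i<\eta/2$, and so $|\tau_i-i|>\varepsilon i$. But $\tau_i\ge m\ge(1-\varepsilon)i$. Therefore $\tau_i>(1+\varepsilon)i$, and the argument can be repeated from $i$.

Starting from a large index in (18), we obtain $i_1<i_2<\cdots$ with $i_{j+1}\le(1+\varepsilon/2)i_j$ and $\tau_{i_j}>(1+\varepsilon)i_j$. By monotonicity,

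$$\tau_n\ge\frac{1+\varepsilon}{1+\varepsilon/2}\,n\qquad(n\ge i_1).$$

This contradicts (18). Hence $G_n\to0$. ∎

**Comments on Theorem 2.** There is no restriction on the size or spacing of the drops of $\Phi$. Monotonicity plays the role of a classical one-sided Tauberian condition, and the theorem is false without it (Section 4.1).

**Theorem 3 (Main Result 3).** *Suppose $\Phi$ extends to a definable function $[0,\infty)\to[0,1]$. Then $g=\lim_nV(n,\theta_n)$ exists and $v_n/n\to g$. With this $g$, the exponent*

$$\beta=\lim_{n\to\infty}\frac{-\log G_n}{\log n}\in[0,\infty]$$

*exists. If $\beta<1$, there is a vector $u$ such that*

$$\frac{v_n}{n}=g+G_n\,(u+o(1)),\qquad \frac1{1+\beta}\le\|u\|\le\frac1{1-\beta}. \tag{19}$$

*If $\beta\ge1$, then $E_n\le n^{-1+o(1)}$.*

Proof. The limits $g$ and $\beta$ exist by (O1), with $\beta=\infty$ if $G_n$ is eventually zero. Also by (O1), a tail of the sequence $x_i=V(i,\theta_i)$ is $1$-tame. It has $\rho_i=0$, so (12) gives

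$$nE_n\le mE_m+(8N+4)\,m\Gamma_m$$

for large $m$ and $m<n\le2m$. This proves convergence and the assertion for $\beta\ge1$.

Let $\beta<1$ and $G(t)=\|V(t,\Phi(t))-g\|$. The map

$$T_th=L_{\Phi(t)}(tg+h)-(t+1)g$$

is nonexpansive, and $h_n=v_n-ng$ satisfies $h_{n+1}=T_nh_n$. By the contraction principle, for $t>0$ there is a unique $H(t)$ with

$$T_tH(t)=\Big(1+\frac{1-\beta}{t}\Big)H(t).$$

The function $H$ is definable. Put $f(t)=\|H(t)\|$. Applying (4) to $x=g+H(t)/t$ gives

$$\|V(t,\Phi(t))-g-H(t)/t\|\le\beta f(t)/t,$$

and hence

$$(1-\beta)f(t)\le tG(t)\le(1+\beta)f(t). \tag{20}$$

Thus $\log f(t)/\log t\to1-\beta>0$. The definable function $tf'(t)/f(t)$ has a limit, which equals $1-\beta$ by l'Hôpital's rule.

The unit vector $U=H/f$ converges by (O1). Each coordinate of $tU'(t)$ has a limit, and this limit is zero because $U$ is bounded. Therefore

$$tH'(t)=(1-\beta)H(t)+o(f(t)).$$

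Uniformly for $t\in[n,n+1]$, we have $f(t)/f(n)\to1$ and $U(t)-U(n)\to0$. Integration gives

$$H(n+1)=T_nH(n)+o(f(n)/n),\qquad f(n+1)-f(n)\sim(1-\beta)f(n)/n.$$

By nonexpansiveness,

$$\|h_{n+1}-H(n+1)\|\le\|h_n-H(n)\|+o\big(f(n+1)-f(n)\big).$$

Since $f$ eventually increases to infinity, summation yields $h_n=H(n)+o(f(n))$. Finally, $u=\lim_tH(t)/(tG(t))$ exists by (O1) and (20), and it satisfies (19). ∎

**Comments on Theorem 3.** Convergence alone follows here from the method of [9, 12]. The additional content is (19), which determines the order of the error for each individual model with $\beta<1$. Its constants do not depend even on the number of states. For logarithmically slow errors, $\beta=0$ and $E_n\sim G_n$.

**Theorem 4 (Main Result 4).** *Let $N\ge2$, and let $\Phi$ be non-increasing with limit zero.*

*(a) If $n\Phi(n)^k\to x\in(0,\infty)$ for some $1\le k<N$, then $v_n/n\to F_k(x)$. If $n\Phi(n)^k\to\infty$ and $\zeta_k(n,\Phi(n))\to0$ for some $0\le k<N$, then $v_n/n\to g_k$.*

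*(b) The sequence $v_n/n$ converges in every $N$-state model if and only if $n\Phi(n)^k$ has a limit in $[0,\infty]$ for each $1\le k<N$. It converges to $g^*$ in every such model if and only if $n\Phi(n)\to0$.*

*(c) Let $\Phi(n)=\Theta(n^{-\alpha})$, where $0<\alpha<2$ and $1/\alpha\notin\{1,\dots,N-1\}$. Put $k=\min\{\lfloor1/\alpha\rfloor,N-1\}$. Then*

$$\Big\|\frac{v_n}{n}-g_k\Big\|=O(n^{-\beta_\alpha}),\qquad \beta_\alpha=\min\{\alpha,\ 1-k\alpha,\ (k+1)\alpha-1\}, \tag{21}$$

*where the last entry is omitted if $k=N-1$. For every such $N$ and $\alpha$, this exponent is optimal.*

Proof. Part (a) follows from Theorem 2 and Proposition 4.

For (b), suppose that the stated limits exist. Either one lies in $(0,\infty)$, or all are $0$ or $\infty$. In the latter case, take the largest $k\in\{0,\dots,N-1\}$ with $n\Phi(n)^k\to\infty$. In both cases (a) applies. If $n\Phi(n)\to0$, it applies with $k=0$ and gives the limit $g_0=g^*$.

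For necessity, use the queue $\mathcal Q_k$ of Section 4.1, padded to $N$ states with isolated absorbing states. By (23), it satisfies

$$V(n,\theta_n)(0)=\frac{n\theta_n^k}{1+n\theta_n^k}+o(1).$$

If $v_n/n$ converges, Theorem 2 forces $n\theta_n^k$ to have a limit in $[0,\infty]$. In $\mathcal Q_1$ we have $g^*(0)=0$, so convergence to $g^*$ forces $n\theta_n\to0$.

For (c), note that $0<\beta_\alpha<1$. With $g=g_k$, inequality (7) gives $\Omega_m=O(m^{-\beta_\alpha})$, and (9) gives (21).

For optimality, take $\Phi(n)=(n+1)^{-\alpha}$. By Theorem 3, it suffices to find a model with $G_n\ge cn^{-\beta_\alpha}$ for some $c>0$ and all large $n$. There are three cases.

- If $\beta_\alpha=1-k\alpha$, then $k\ge1$, and $\mathcal Q_k$ works by (23).
- If $k<N-1$ and $\beta_\alpha=(k+1)\alpha-1$, then $\mathcal Q_{k+1}$ works by (23).
- If $\beta_\alpha=\alpha$, take states $0,1$ with $r(s)=s$. Let $P_f$ send both states to $0$ and $P_0$ send both to $1$. Then $V(t,\theta)(0)=t\theta/(t+1)$.

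In each case, pad to $N$ states. ∎

**Comments on Theorem 4.** The exponent (21) is a sawtooth in $\alpha$ that tends to zero at each threshold $1/k$. A faster approach of the environment to its limit can therefore slow Value Iteration down.

For a unichain final model, an elementary argument gives a more precise answer. Let $g^*(\theta)$ be the optimal average reward vector of the frozen model.

**Proposition 5 (The unichain case).** *Suppose the final MDP is unichain, $\theta_n\to0$, and $\sum_n|\theta_{n+1}-\theta_n|<\infty$. Then*

$$v_n=\sum_{i<n}g^*(\theta_i)+O(1).$$

*Either $g^*(\theta)$ is constant near zero and $\|v_n/n-g^*\|=O(1/n)$, or there are $c>0$ and an integer $p\ge1$, depending only on the model, such that*

$$\Big\|\frac{v_n}{n}-g^*\Big\|=\frac{c+o(1)}{n}\sum_{i<n}\Phi(i)^p+O(1/n). \tag{22}$$

The proof is in Appendix C. Thus the order of the upper bound in [1] is replaced by an asymptotic equality, and the condition $\gamma<1$ is not needed.

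## 4 Application of Adiabatic MDP: Queuing Systems

### 4.1 A Discrete-time Queue with Overflow

The model $\mathcal Q_k$ has one action and states $0,\dots,k$. From a state $s<k$, a batch server empties the buffer with probability $1-\theta$. With probability $\theta$, the server fails and the backlog becomes $s+1$. The overflow state $k$ is absorbing, and the reward is its indicator.

Equation (3) gives $V(k)=1$ and

$$V(s)=\frac{t}{t+1}\big(\theta V(s+1)+(1-\theta)V(0)\big)\qquad(s<k),$$

where the argument now denotes the state. Solving with $z=t\theta/(t+1)$, we find

$$\frac{V(t,\theta)(0)}{1-V(t,\theta)(0)}=\frac{(t+1)z^k(1-z)}{1-z^k}=t\theta^k\,(1+o(1)) \tag{23}$$

as $t\to\infty$ and $\theta\to0$. For $k=1$, the ratio is exactly $t\theta$.

The queue $\mathcal Q_1$ also shows the limits of Theorems 1–3. Take $v_0=0$, $\theta_0=1$ and $g=(1/2,1)$. Then $v_n(1)=n$. Put

$$y_n=v_n(0)-\frac n2,\qquad \Sigma_n=\sum_{i<n}\frac{i\theta_i-1}{2}.$$

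The iteration reads

$$y_{n+1}-\Sigma_{n+1}=(1-\theta_n)(y_n-\Sigma_n)-\theta_n\Sigma_n.$$

Hence $E_n=O(1/n)$ whenever $(\Sigma_n)$ is bounded. On the other hand,

$$G_n=\frac{|n\theta_n-1|}{2(1+n\theta_n)}.$$

**Scenario 1 (The square root is necessary).** Let $\theta_n=1/(j^2+j)$ for $j^2\le n<(j+1)^2$. On each such block, the $2j+1$ numbers $n\theta_n-1$ are equally spaced between $-1/(j+1)$ and $1/(j+1)$. So $(\Sigma_n)$ is bounded and $\delta_m=O(1/m)$, while the mean of $G_i$ over $[m,2m)$ has order $m^{-1/2}$. The exponent $1/2$ in (10) is therefore optimal, and (19) does not extend to all monotone schedules.

**Scenario 2 (Monotonicity is necessary).** Let $\theta_n=2/n$ for even $n\ge2$, and $\theta_n=0$ for odd $n$. Again $(\Sigma_n)$ is bounded, so $v_n/n$ converges. However, $V(n,\theta_n)(0)$ alternates between $2/3$ and $0$.

### 4.2 Continuous-time Queues and Other Extensions

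The sampled $M/M/1/K$ queue in [1] has matrices $\exp(\lambda Q^d\Delta t)$, where $\lambda$ is the estimated arrival rate. If $\lambda=\lambda_f+\theta(\lambda_0-\lambda_f)$, these matrices are analytic in $\theta$, but in general they do not have the affine form (1).

The proofs of Theorems 1–3 use only continuity and definability of the dependence on $\theta$. They therefore hold for this queue, with $C$ depending on the family of matrices.

Apart from Step 4, these proofs use only (2) and the continuity and definability of $(\theta,x)\mapsto L_\theta x$. The Shapley operator of a finite zero-sum stochastic game with transitions of the form (1) has these properties. Theorems 2 and 3 thus hold for such games, and so does Theorem 1 with $\Omega$ removed from the minimum in (9).

## 5 Conclusions and Future Work

For any finite MDP and any non-increasing schedule, discounted values of the frozen models determine whether adiabatic Value Iteration converges and what its limit is. They also bound its error from both sides.

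Three questions remain. One is the growth of $C$ with the size of the model. Another is the exact multichain error when $\beta\ge1$ in Theorem 3. Finally, like Theorem 1 of [1], our results concern the iterates $v_n$. The reward earned by running the greedy rules forward in time is a different quantity, and we make no claim about it.

## References

[1] Duong, T., Nguyen-Huu, D., and Nguyen, T., 2016. "Adiabatic Markov decision process: Convergence of value iteration algorithm". *Journal of Dynamic Systems, Measurement, and Control,* **138**.

[2] Puterman, M. L., 1994. *Markov Decision Processes*. Wiley.

[3] Federgruen, A., and Schweitzer, P. J., 1981. "Nonstationary Markov decision problems with converging parameters". *Journal of Optimization Theory and Applications,* **34**, pp. 207–241.

[4] Hernández-Lerma, O., 1987. "Approximation and adaptive control of Markov processes: Average reward criterion". *Kybernetika,* **23**(4).

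[5] Lee, J., and Ryu, E. K., 2025. "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes". arXiv:2504.09913.

[6] Zurek, M., and Chen, Y., 2025. "Faster fixed-point methods for multichain MDPs". arXiv:2506.20910.

[7] Lehrer, E., and Sorin, S., 1992. "A uniform Tauberian theorem in dynamic programming". *Mathematics of Operations Research,* **17**, pp. 303–307.

[8] Ziliotto, B., 2016. "A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games". *Mathematics of Operations Research,* **41**. arXiv:1501.06525.

[9] Neyman, A., 2003. "Stochastic games and nonexpansive maps". In *Stochastic Games and Applications*, Kluwer, pp. 397–415.

[10] Vigeral, G., 2010. "Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces". *ESAIM: COCV,* **16**. arXiv:0904.2342.

[11] Bewley, T., and Kohlberg, E., 1976. "The asymptotic theory of stochastic games". *Mathematics of Operations Research,* **1**, pp. 197–208.

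[12] Bolte, J., Gaubert, S., and Vigeral, G., 2015. "Definable zero-sum stochastic games". *Mathematics of Operations Research,* **40**, pp. 171–191.

[13] Freidlin, M. I., and Wentzell, A. D., 1984. *Random Perturbations of Dynamical Systems*. Springer.

[14] Delebecque, F., and Quadrat, J.-P., 1981. "Optimal control of Markov chains admitting strong and weak interactions". *Automatica,* **17**, pp. 281–296.

[15] Coderch, M., Willsky, A. S., Sastry, S. S., and Castañon, D. A., 1983. "Hierarchical aggregation of singularly perturbed finite state Markov processes". *Stochastics,* **8**, pp. 259–289.

[16] Benaïm, M., Bravo, M., and Faure, M., 2026. "On the occupation measure of evolution models with vanishing mutations". arXiv:2602.06829.

[17] van den Dries, L., and Miller, C., 1994. "On the real exponential field with restricted analytic functions". *Israel Journal of Mathematics,* **85**, pp. 19–56.

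[18] van den Dries, L., 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

[19] Chebotarev, P., and Agaev, R., 2002. "Forest matrices around the Laplacian matrix". *Linear Algebra and its Applications,* **356**, pp. 253–274.

## Appendix A: Discounted Values

**Proof of Proposition 1.** By (2) and (3),

$$(t+1)\|V(t)-x\|\le t\|V(t)-x\|+\|L(tx)-(t+1)x\|,$$

which is (4). For $x=V(\tau)$ and $c=t/\tau$,

$$L(tx)-(t+1)x=\big[L(c\tau x)-cL(\tau x)\big]+(c-1)x.$$

Each of the two terms has norm at most $M|c-1|$. ∎

**Proof of Proposition 2.** Put $\tau=3m/2$, $Q=P^d-I$ and $R_t=(I-tQ)^{-1}$. The matrices $R_t$ are stochastic and satisfy

$$R_t-R_\tau=(t-\tau)R_tQR_\tau,\qquad tR_t=\tau R_\tau+(t-\tau)R_tR_\tau.$$

With $y=mR_\tau QV^d(\tau)$, these identities give

$$V^d(2m)-V^d(\tau)=\tfrac38y+\tfrac18R_{2m}y,\qquad V^d(m)-V^d(\tau)=-\tfrac34y+\tfrac14R_my.$$

Both left sides are at most $2\Omega e$, because $V^d(t)\le V(t)$ and $V^d(\tau)=V(\tau)$.

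Choose $s$ with $|y(s)|=\|y\|$. If $y(s)\ge0$, the first equation gives $\|y\|/4\le2\Omega$. Otherwise, the second gives $\|y\|/2\le2\Omega$. Both differences therefore have norm at most $\|y\|\le8\Omega$. Since $\|V^d(\tau)-g\|\le\Omega$, the claim follows. ∎

## Appendix B: Tame Sequences and Time Scales

**Proof of Proposition 3.** Translate so that $g=0$. Taking $\ell'=-\ell$ shows that each coordinate of $x_i$ is monotone on each interval of the partition. Each interval contributes at most $2N\max_i\|x_i\|$ to (5), and each junction at most $2\max_i\|x_i\|$. This proves (5).

For (6), it suffices to treat $K=1$. For $\|w\|\le\delta$, put

$$\psi(x,w)=\|x-w\|-\|x\|=\max_{\ell\in\Lambda}\big[\ell(x)-\|x\|-\ell(w)\big]\in[-\delta,\delta].$$

Let $\chi(y)=\min\{0,\max\{y,-2\delta\}\}$. Replacing $\ell(x)-\|x\|$ by its image under $\chi$ leaves the maximum unchanged. Indeed, any altered term was below $-\delta$ and remains at most $-\delta$. Since $\chi$ is non-decreasing,

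$$\psi(x,w)=\max_{\ell}\Big[\min_{\ell'}\chi\big((\ell-\ell')(x)\big)-\ell(w)\Big].$$

It follows that

$$|\psi(x_i,w)-\psi(x_{i-1},w)|\le\sum_{\ell,\ell'}\Big|\chi\big((\ell-\ell')(x_i)\big)-\chi\big((\ell-\ell')(x_{i-1})\big)\Big|.$$

The right side does not depend on $w$. It involves $4N^2$ monotone sequences with values in $[-2\delta,0]$, so its sum over $i$ is at most $8N^2\delta$. The left side of (6) equals

$$\psi(x_a,w_a)-\psi(x_{b-1},w_b)+\sum_{a<i<b}\big[\psi(x_i,w_i)-\psi(x_{i-1},w_i)\big],$$

which is at most $(2+8N^2)\delta$. ∎

**Proof of Proposition 4.** We follow the forest method of [13]. Fix $d$. Give each arc $s\to j$, $s\ne j$, the weight $P^d(\theta)_{sj}$, and discard arcs whose weight vanishes identically.

A *forest* $W$ is an acyclic set of arcs with at most one arc leaving each state. Its weight $w(W)$ is the product of its arc weights. Let $W(s)$ be the root reached from $s$. The matrix-forest theorem [19] gives

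$$V^d(t,\theta)(s)=\frac{\sum_Wt^{|W|}w(W)\,r^d(W(s))}{\sum_Wt^{|W|}w(W)}.$$

Each arc weight is $c\theta$ or $c(1+O(\theta))$ with $c>0$. Thus $w(W)=c_W\theta^{\nu(W)}(1+O(\theta))$, where $c_W>0$ and $\nu(W)$ is an integer in $[0,|W|]$.

The forest sizes form an interval $0\le l\le l_{\max}\le N-1$. Let $\nu_l$ be the least $\nu(W)$ among forests with $l$ arcs. A non-minimal forest has relative weight $O(\theta)$ compared with a minimal one of the same size. Hence, uniformly in $t$,

$$V^d(t,\theta)=\frac{\sum_la_l\,t^l\theta^{\nu_l}\,b_l}{\sum_la_l\,t^l\theta^{\nu_l}}+O(\theta), \tag{24}$$

with constants $a_l>0$ and vectors $\|b_l\|\le M$.

We claim that $(\nu_l)$ is convex. Take minimal forests $W,W'$ with $l-1$ and $l+1$ arcs. The forest $W$ has more trees than $W'$ has roots. So some tree of $W$, with vertex set $T$, contains no root of $W'$. Exchange between $W$ and $W'$ all arcs that start in $T$. Both resulting graphs have $l$ arcs. In each, either $T$ or its complement has no outgoing arc. A cycle would therefore lie within one of these sets and be a cycle of $W$ or $W'$. So both graphs are forests, and $2\nu_l\le\nu_{l-1}+\nu_{l+1}$.

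Since $\nu_0=0$ and $0\le\nu_l\le l$, the integers $\kappa_l=\nu_l-\nu_{l-1}$ are non-decreasing and lie in $[0,N-1]$. The ratio of the $l$th monomial in (24) to the preceding one is $t\theta^{\kappa_l}$. Let $l_k$ be the number of indices $l\ge1$ with $\kappa_l\le k$.

Suppose $t\theta^k\ge1$ and $\zeta_k\le1$. Relative to the monomial with index $l_k$, all earlier ones are at most $1/(t\theta^k)$ and all later ones are at most $t\theta^{k+1}$. There are no later ones if $k=N-1$. This gives (7) for $V^d$, with $g_k^d=b_{l_k}$. Outside this range, (7) is trivial once $B\ge2M$.

For (8), retain the indices $l_{k-1}\le l\le l_k$, whose successive ratios all equal $x=t\theta^k$. The same estimates on the other indices give (8) for $V^d$, with

$$F_k^d(x)=\frac{\sum_{l=l_{k-1}}^{l_k}a_lx^{l-l_{k-1}}b_l}{\sum_{l=l_{k-1}}^{l_k}a_lx^{l-l_{k-1}}}.$$

This map is continuous on $[0,\infty]$, with endpoint values $g_{k-1}^d$ and $g_k^d$.

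Now take coordinatewise maxima over $d$. Finally, letting $\theta\to0$ and then $t\to\infty$ in (7) with $k=0$ shows that $g_0=g^*$. ∎

## Appendix C: The Unichain Case

**Proof of Proposition 5.** For $\theta<1$, we have $P^d(\theta)\ge(1-\theta)P_f^d$, so the frozen model is unichain. Fix a state $s_0$. For each $d$, the linear system

$$\rho e+h=r^d+P^d(\theta)h,\qquad h(s_0)=0,$$

has a unique solution $(\rho,h)$, which is rational in $\theta$ and has no pole on $[0,1)$. For each such $\theta$, the solution of some rule satisfies $L_\theta h=h+\rho e$, and then $g^*(\theta)=\rho e$ [2, Chapter 8].

The set of $\theta$ for which a given rule has this property is semialgebraic and closed in $[0,1)$. Finitely many such sets cover $[0,1)$, so one contains an interval $[0,\theta_*]$ with $\theta_*>0$. Let $h(\theta)$ be the solution for that rule. It is Lipschitz on $[0,\theta_*]$.

Put $y_n=v_n-\sum_{i<n}g^*(\theta_i)-h(\theta_n)$. For large $n$, nonexpansiveness and commutation with constants give

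$$\|y_{n+1}\|\le\|y_n\|+\|h(\theta_{n+1})-h(\theta_n)\|.$$

The last terms are summable, so $(y_n)$ is bounded. This proves the first assertion.

Since $g^*(\theta)$ is rational on $[0,\theta_*]$, it is either constant there or equal to $g^*\pm c\theta^p(1+O(\theta))e$, with $c>0$ and an integer $p\ge1$. Summing over $\theta_i$ gives (22). ∎
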